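Claude

*Autonomous unpublished manuscript*

*Research article*

# Maximum-entropy programs with bilinear moment constraints on arbitrary graphs: attainment, fractional matchings, and the price of truncation

**Abstract:** For densities on $[0,\infty)^2$ with prescribed means and product moment, Aljohani and Alhawiti proved that the maximum entropy is attained exactly when the prescribed covariance is nonpositive. This paper extends that dichotomy to $[0,\infty)^n$, with all means prescribed, product moments prescribed on the edges of an arbitrary graph $G$, and no restriction on the signs of the covariances. For fixed means, the well-posed targets are homeomorphic to an explicit convex union of open faces of the fractional matching polytope of $G$. The homeomorphism is the gradient of the entropy value in logarithmic coordinates, and the value is concave in those coordinates. The two-dimensional sign rule holds for all targets if and only if $G$ is a disjoint union of paths. Deleting the attractive constraints always preserves the value if and only if $G$ is bipartite. We also compute the entropy lost by truncation to $[0,K]^n$. It is $\Lambda_1/K+o(1/K)$ when all linear multipliers are positive. It is asymptotic to $\Lambda_0(\ln K)/K$ when one of them vanishes and strict complementarity holds. Both constants are values of explicit linear programs. For purely attractive targets, the price is additive over edges exactly when no two edges meet.

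**Keywords:** maximum entropy; Gibbs measures; bilinear interactions; fractional matchings; log-concavity; confinement

**Mathematics Subject Classification:** 94A17, 62B10, 44A60, 05C70, 90C25

## 1. Introduction

A moment constraint on an unbounded state space can sometimes be met by a vanishing mass placed far from the origin. Such a constraint costs no entropy, and it prevents the supremum from being attained. A solvability theory has to say which constraints behave in this way.

Aljohani and Alhawiti [1, Theorem 3.1] answered this for two nonnegative variables with prescribed means $\mu_1,\mu_2$ and product moment $C$. The program is well posed when $C\le\mu_1\mu_2$. In the attractive case $C>\mu_1\mu_2$, it has the means-only value and no maximizer. In dimension $n$ they treated targets in which every constrained pair is attractive [1, Theorem 7.10].

For general targets they conjectured that attractive constraints can be deleted without changing the value, and that attainment holds exactly when there are none [1, Remark 7.11 and Problem (2)]. They also expected the price of truncation to be a sum over attractive pairs [1, Problem (4)].

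### Main contributions

Let $G$ be the graph of constrained pairs.

- (i) **A dichotomy for every graph and every positive target** (Theorem 3.1). The well-posed targets with given means correspond homeomorphically to the fractional matchings of $G$ whose supports satisfy a Hall-type condition. The same condition decides which sets of constraints can be invisible. The value is a minimum over these fractional matchings.
- (ii) **The exact range of the conjecture of [1]** (Theorem 4.1). Its value statement holds precisely for bipartite graphs. Its attainment statement holds precisely for disjoint unions of paths.
- (iii) **The leading price of truncation** for an open dense subset of the ill-posed targets, including all purely attractive ones (Theorem 5.1). A rate $(\ln K)/K$ appears that is absent in two dimensions. For purely attractive targets the additive formula fails whenever two edges meet (Corollary 5.3).

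Two mechanisms distinguish a graph from a single edge. Repulsion along a path of even length produces positive correlation, so attractive targets can be attained. Also, three repulsive neighbors can confine a coordinate without any linear field, so a *mean* constraint can become invisible.

### Scope

No self-moments of order above one are prescribed. Sections 3 and 4 make no further assumption. The homeomorphism in (i) is evaluated by finite-dimensional convex optimization, and no closed form is claimed in general. Section 5 omits targets at which some linear multiplier vanishes and strict complementarity also fails.

### Earlier work and what is added here

The Gibbs densities below are the auto-exponential models of Besag [2]; see also [3, 4].

The description of an unattained entropy supremum by a Gibbs density with slack moments is known. It belongs to the theory of generalized information projections [5] and of inequality constraints [6]. Junk [7] and Hauck, Levermore, and Tits [8] developed it for polynomial moments, the latter through complementary slackness. Theorem 3.1 (a) is an instance of this principle. We prove it because the other parts depend on it. Non-steepness of a related family on the orthant is studied in [9].

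Lemma 3.2 is a graph form of the Newton-polytope test for Mellin integrals [10, 11] and serves only as a tool. The escape mixtures, the conditional-mean argument for covariance signs, and the use of the Donsker–Varadhan inequality for truncation are adapted from [1].

The additional ingredient is that the partition function, which is log-convex in the multipliers, is log-*concave* in their logarithms by Prékopa's theorem [12]. This gives a parametrization by a polytope, analogous to the moment map of a toric variety [13].

Section 2 contains the definitions. Sections 3, 4, and 5 prove (i), (ii), and (iii). Section 6 treats the triangle and the stars, and the last two sections give limitations and conclusions.

## 2. Setup and notation

Let $G=(V,E)$ be a finite simple graph with $n$ vertices, and let $Q=[0,\infty)^V$. We regard vertices as one-element sets and edges as two-element sets, and index the constraints by $A=V\cup E$. Put
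$$T_a(x)=\prod_{i\in a}x_i\quad(a\in A),\qquad u(S)=\sum_{i\in S}u_i\quad(u\in\mathbb R^V,\ S\subseteq V).$$

A *target* is a vector $m=(\mu,C)\in(0,\infty)^A$. Its feasible set and value are
$$\mathcal F(m)=\{g\text{ density on }Q:\ \mathbb E_g[T]=m\},\qquad H(m)=\sup_{g\in\mathcal F(m)}h(g),$$
where $h(g)=-\int g\ln g$. The target is *well posed* if the supremum is finite and attained by a unique density. For $e=\{i,j\}$ write $\rho_e=C_e/(\mu_i\mu_j)$. The edge is *attractive* if $\rho_e>1$ and *repulsive* if $\rho_e<1$.

For $\theta=(\beta,t)\in[0,\infty)^A$ put
$$Z(\theta)=\int_Qe^{-\theta\cdot T}\,dx,\qquad f_\theta=e^{-\theta\cdot T}/Z(\theta)\quad\text{when }Z(\theta)<\infty.$$
For $u\in\mathbb R^V$, the *rescaling* $\theta^u$ is defined by $\theta^u_a=e^{u(a)}\theta_a$. A change of variables gives
$$Z(\theta^u)=e^{-u(V)}Z(\theta),\qquad \mathbb E_{\theta^u}[T_a]=e^{-u(a)}\mathbb E_\theta[T_a].\tag{2.1}$$

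**Definition 2.1** (Admissible supports). Let $B\subseteq A$. A nonempty set $I\subseteq V$ is *$B$-free* if no $a\in B$ is contained in $I$. Let $N_B(I)$ be the set of vertices joined to $I$ by an edge in $B$; it is disjoint from $I$ when $I$ is $B$-free. We call $B$ *admissible* if every $B$-free set satisfies
$$|N_B(I)|\ge\begin{cases}|I|+3,&\text{if $I$ contains an edge of }G,\\ |I|+2,&\text{otherwise.}\end{cases}$$

The set $V$ is admissible, and so is every superset of an admissible set. An admissible set contains every vertex of degree at most two. Define
$$P=\Big\{w\in[0,\infty)^A:\ \sum_{a\ni i}w_a=1\text{ for all }i\in V\Big\},\qquad P^*=\{w\in P:\ \operatorname{supp}w\text{ is admissible}\}.$$
Thus $P$ is the fractional matching polytope, with the vertex coordinates as slack variables. The set $P^*$ is a union of relatively open faces. It is convex and open in $P$ because admissibility passes to supersets. Every $w\in P$ satisfies
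$$\sum_aw_a\,u(a)=u(V)\qquad(u\in\mathbb R^V).\tag{2.2}$$
We write $\Theta$ for the set of $\theta\in[0,\infty)^A$ with admissible support.

Finally, for nonempty $S\subseteq V$ and $K>2$, let $U_{S,K}$ be the uniform density on $[K-1,K]^S\times[0,1/K]^{V\setminus S}$. Its coordinates are independent, so
$$h(U_{S,K})=O(\ln K),\qquad K^{-|a|}\,\mathbb E_{U_{a,K}}[T_b]=\mathbf 1_{\{a=b\}}+O(K^{-1})\quad(a,b\in A).\tag{2.3}$$

## 3. The dichotomy theorem on a graph

For $w\in P^*$ with support $B$, and for $\theta$ with the same support, put
$$F_w(\theta)=Z(\theta)\prod_{a\in B}\theta_a^{w_a},\qquad \Phi(w)=\sum_{a\in B}w_a(1-\ln w_a)+\ln\sup F_w .$$

**Theorem 3.1** (Dichotomy for bilinear programs on a graph). *Let $G$ be any finite simple graph.*

(a) **Attainment.** *For each target $m$ there is exactly one $\theta=\theta(m)\in[0,\infty)^A$ such that*
$$Z(\theta)<\infty,\qquad \sigma:=m-\mathbb E_\theta[T]\ge0,\qquad\theta_a\sigma_a=0\quad(a\in A).\tag{3.1}$$
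*Both $\theta$ and the slack $\sigma$ are continuous in $m$, and $H(m)=h(f_\theta)$. If $\sigma=0$, the target is well posed with maximizer $f_\theta$. Otherwise no maximizer exists.*

(b) **The well-posed region.** *The vector $w(m)=(\theta_am_a)_{a\in A}$ lies in $P^*$. For each fixed $\mu$, the map $m\mapsto w(m)$ is a homeomorphism from the well-posed targets with means $\mu$ onto $P^*$.*

(c) **The invisible constraints.** *A set $R\subseteq A$ equals $\{a:\sigma_a>0\}$ for some target if and only if $A\setminus R$ is admissible.*

(d) **The value.** *For every target,*
$$H(m)=\sum_{i\in V}\ln\mu_i+\min_{w\in P^*}\Big\{\sum_{e\in E}w_e\ln\rho_e+\Phi(w)\Big\},\tag{3.2}$$
*and $w(m)$ is the only minimizer. As a function of $(\ln m_a)_{a\in A}$, the value is concave and continuously differentiable, with gradient $w(m)$.*

We first determine when the Gibbs moments are finite and solve the dual problem. We then identify Gibbs densities, up to rescaling, with points of $P^*$.

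### 3.1. The Gibbs family: finite moments and the dual problem

**Lemma 3.2** (Finiteness of moments). *Let $\theta\ge0$ have support $B$, and let $s\in(0,\infty)^V$. Then $\int_Q\prod_ix_i^{s_i-1}e^{-\theta\cdot T}dx$ is finite if and only if $s(I)<s(N_B(I))$ for every $B$-free set $I$.*

*Consequently $Z(\theta)$ and all $\mathbb E_\theta[T_a]$ are finite if and only if $\theta\in\Theta$. They are continuous on $\Theta$, and $\partial\ln Z/\partial\theta_a=-\mathbb E_\theta[T_a]$ for $a\in B$.*

*Proof.* The substitution $x_i=e^{u_i}$ turns the integrand into $e^{\psi(u)}$, where
$$\psi(u)=s\cdot u-\sum_{a\in B}\theta_ae^{u(a)}.$$
Let $\mathcal C_B=\{u:u(a)\le0\text{ for all }a\in B\}$.

Suppose $s(I)\ge s(N_B(I))$ for a $B$-free set $I$. Then $v=\mathbf 1_I-\mathbf 1_{N_B(I)}$ is a nonzero element of $\mathcal C_B$ with $s\cdot v\ge0$. Hence $\psi(u+rv)\ge\psi(u)$ for $r\ge0$. Summing over disjoint translates of a ball shows that the integral diverges.

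Conversely, assume all the strict inequalities, and take $u\in\mathcal C_B\setminus\{0\}$. For $r>0$ put $I_r=\{i:u_i>r\}$ and $J_r=\{i:u_i<-r\}$. The set $I_r$ is empty or $B$-free, and $N_B(I_r)\subseteq J_r$. Therefore
$$-s\cdot u=\int_0^\infty\big[s(J_r)-s(I_r)\big]\,dr>0.\tag{3.3}$$
By compactness and homogeneity, there is $c>0$ such that every $u\in\mathbb R^V$ satisfies either $s\cdot u\le-c|u|$, or $u(a)\ge c|u|$ for some $a\in B$. In both cases $\psi(u)\le-c|u|$ once $|u|$ is large, so the integral converges.

For the second statement, use $s=\mathbf 1$ and $s=\mathbf 1+\mathbf 1_a$. Admissibility implies the required inequalities for all these $s$. Conversely, for $a\subseteq I$ the inequality reads $|I|+|a|<|N_B(I)|$, which is admissibility. Near $\theta\in\Theta$ we have $\theta'\ge\theta/2$. The integrable majorant $(1+\sum_aT_a)e^{-\theta\cdot T/2}$ then gives continuity and the derivative formula. $\square$

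**Lemma 3.3** (The dual minimizer). *The function $\Psi_m(\theta)=\theta\cdot m+\ln Z(\theta)$ has a unique minimizer on $[0,\infty)^A$. It belongs to $\Theta$ and is the only solution of (3.1).*

*Proof.* The function is finite when all $\beta_i>0$, and it is lower semicontinuous by Fatou's lemma. It is strictly convex where finite, by Hölder's inequality and the linear independence of $1$ and the $T_a$. Choose $\delta>0$ with $T\le m/2$ on $[0,\delta]^V$. Integrating over this cube gives
$$\Psi_m(\theta)\ge n\ln\delta+\tfrac12\,\theta\cdot m.$$
Hence a unique minimizer $\theta$ exists.

By monotone convergence, the right derivative of $\Psi_m$ in coordinate $a$ is $m_a-\mathbb E_\theta[T_a]\in[-\infty,\infty)$. It must be nonnegative, so $\sigma\ge0$ and $\theta\in\Theta$. If $\theta_a>0$, the derivative is two-sided and vanishes. This proves (3.1).

Conversely, if $\theta$ satisfies (3.1), Jensen's inequality gives
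$$\Psi_m(\theta')-\Psi_m(\theta)\ge(\theta'-\theta)\cdot\sigma=\theta'\cdot\sigma\ge0$$
for every $\theta'\ge0$. $\square$

### 3.2. From Gibbs densities to fractional matchings

**Lemma 3.4** (Parametrization up to rescaling). *The map $W(\theta)=(\theta_a\mathbb E_\theta[T_a])_{a\in A}$ sends $\Theta$ onto $P^*$ and preserves supports. For $w\in P^*$, the fiber $W^{-1}(w)$ is the set of maximizers of $F_w$, and it is a single rescaling orbit.*

*Proof.* Differentiating the first identity of (2.1) in $u_i$ at $u=0$ gives $\sum_{a\ni i}W_a(\theta)=1$. All moments are positive, so supports are preserved and $W(\theta)\in P^*$.

Fix $w\in P^*$ with support $B$. If $u(a)=0$ for all $a\in B$, then both $u$ and $-u$ lie in $\mathcal C_B$, and (3.3) with $s=\mathbf 1$ forces $u=0$. Thus the vectors $\mathbf 1_a$, $a\in B$, span $\mathbb R^V$, and
$$\mathcal L=\{(u(a))_{a\in B}:u\in\mathbb R^V\}$$
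is an $n$-dimensional subspace of $\mathbb R^B$. In the coordinates $\xi_a=\ln\theta_a$, the rescaling orbits are the cosets of $\mathcal L$.

The function
$$p(z)=\prod_{a\in B}\exp(w_az_a-e^{z_a}),\qquad z\in\mathbb R^B,$$
is log-concave, with finite integral $\prod_{a\in B}\Gamma(w_a)$. By (2.2) and the substitution $x_i=e^{u_i}$,
$$F(\xi):=F_w(e^\xi)=\int_{\mathbb R^V}p\big((\xi_a+u(a))_{a\in B}\big)\,du.\tag{3.4}$$
Hence $F$ is invariant under translation by $\mathcal L$, and it is integrable on $\mathcal L^\perp$ by Fubini's theorem. Prékopa's theorem [12] states that integrating out some variables of a log-concave function leaves a log-concave function. So $F$ is log-concave. It is also positive and real analytic, because $Z$ is a Laplace transform that is finite throughout $(0,\infty)^B$.

If $\mathcal L^\perp=\{0\}$, there is only one orbit. Otherwise, a superlevel set of $F$ in $\mathcal L^\perp$, at a positive level below the supremum, is closed and convex with nonempty interior and finite volume. It is therefore compact, and the maximizers form a nonempty compact convex set. If this set contained a segment, analyticity would make it contain the whole line through that segment. So the maximizer in $\mathcal L^\perp$ is unique.

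Finally, $\nabla\ln F(\xi)=(w_a-W_a(e^\xi))_{a\in B}$, and the critical points of a concave function are its maximizers. $\square$

### 3.3. Proof of Theorem 3.1

Let $\theta=\theta(m)$ be given by Lemma 3.3.

**Step 1: the upper bound.** By (3.1), $\theta\cdot m=\theta\cdot\mathbb E_\theta[T]$, so $h(f_\theta)=\Psi_m(\theta)$. Every $g\in\mathcal F(m)$ therefore satisfies
$$D(g\,\|\,f_\theta)=h(f_\theta)-h(g).\tag{3.5}$$
Thus $h(g)\le h(f_\theta)$, with equality only for $g=f_\theta$. That density is feasible exactly when $\sigma=0$.

**Step 2: an escape sequence.** Fix $\varepsilon\in(0,1)$. Let $\upsilon$ be uniform on the cube $[0,\delta]^V$ from the proof of Lemma 3.3, and put $g_0=(1-\varepsilon)f_\theta+\varepsilon\upsilon$. Its moment vector $m^0$ is strictly below $m$ in every coordinate. Consider
$$g_K=\Big(1-\sum_aq_aK^{-|a|}\Big)g_0+\sum_aq_aK^{-|a|}U_{a,K}.$$
The moment conditions form the linear system
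$$\sum_aq_aK^{-|a|}\big(\mathbb E_{U_{a,K}}[T]-m^0\big)=m-m^0.$$
By (2.3), its matrix tends to the identity. Its solution therefore tends to $m-m^0>0$, and $g_K\in\mathcal F(m)$ for large $K$. Concavity of entropy and (2.3) give
$$\liminf_{K\to\infty}h(g_K)\ge(1-\varepsilon)h(f_\theta)+\varepsilon h(\upsilon).$$
Letting $\varepsilon\downarrow0$ proves
$$H(m)=h(f_\theta)=\min\Psi_m.\tag{3.6}$$

**Step 3: continuity.** By (3.6), $H$ is finite and concave, and $\theta(m)$ is a supergradient. Hence $H$ is continuous and $\theta(\cdot)$ is locally bounded. If $m^k\to m$, lower semicontinuity shows that every limit point of $\theta(m^k)$ minimizes $\Psi_m$. So $\theta(\cdot)$ is continuous, and $\sigma$ is continuous by Lemma 3.2. This completes (a). The bounds
$$\theta(m')\cdot(m'-m)\le H(m')-H(m)\le\theta(m)\cdot(m'-m)$$
also show that $H$ is continuously differentiable, with $\nabla H=\theta$.

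**Step 4: the homeomorphism.** By (3.1), $w(m)=W(\theta(m))\in P^*$. By (a), the map $\theta\mapsto\mathbb E_\theta[T]$ is a bijection from $\Theta$ onto the well-posed targets. By (2.1), each rescaling orbit contains exactly one parameter with means $\mu$. Lemma 3.4 and Step 3 now show that the map in (b) is a continuous bijection.

To prove that the inverse is continuous, fix $w^0\in P^*$ with support $B$. Choose $B_0\subseteq B$ so that $\{\mathbf 1_a:a\in B_0\}$ is a basis of $\mathbb R^V$. Every orbit whose support contains $B$ meets
$$\Sigma=\{\theta\ge0:\ \operatorname{supp}\theta\supseteq B,\ \theta_a=1\text{ for }a\in B_0\}$$
exactly once. Hence $W$ maps $\Sigma$ bijectively onto $\{w\in P:\operatorname{supp}w\supseteq B\}$, which is a neighborhood of $w^0$ in $P$. Also, a point of $P$ is determined by its coordinates outside $B_0$.

On the open set $(0,\infty)^{B\setminus B_0}\times\mathbb R^{A\setminus B}$, define
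$$\widetilde W(\theta)=\big(\theta_a\,\mathbb E_{|\theta|}[T_a]\big)_{a\notin B_0}\in\mathbb R^{A\setminus B_0},$$
where $|\theta|$ is taken coordinatewise and extended by $1$ on $B_0$. This map is continuous. It is injective, because the absolute values of its coordinates determine $|\theta|$ and their signs determine the signs of $\theta$.

By invariance of domain, a continuous injection from an open subset of $\mathbb R^k$ into $\mathbb R^k$ is an open map [14, Theorem 2B.3]. So the parameter $\theta\in\Sigma$ depends continuously on $w$ near $w^0$. The same is then true of the corresponding target, whose edge coordinates are
$$C_{ij}=\mu_i\mu_j\,\frac{\mathbb E_\theta[X_iX_j]}{\mathbb E_\theta[X_i]\,\mathbb E_\theta[X_j]}.$$
This proves (b).

**Step 5: the invisible constraints.** If $R=\{a:\sigma_a>0\}$, then $A\setminus R$ contains the admissible set $\operatorname{supp}\theta$. Conversely, if $A\setminus R$ is admissible, take any $\theta$ with that support and put $m=\mathbb E_\theta[T]+\mathbf 1_R$. Then (3.1) holds with $\sigma=\mathbf 1_R$. This proves (c).

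**Step 6: the value.** Given $w\in P^*$ with support $B$, put $\theta'_a=w_a/m_a$. Then
$$H(m)\le\Psi_m(\theta')=\sum_{a\in B}w_a\Big(1+\ln\frac{m_a}{w_a}\Big)+\ln F_w(\theta')\le\sum_aw_a\ln m_a+\Phi(w).$$
The first inequality is an equality exactly when $w=w(m)$. In that case the second is also an equality, by Lemma 3.4. So $H$ is a minimum of affine functions of $\ln m$, and (2.2) puts this minimum in the form (3.2). Step 3 gives the gradient $(\theta_am_a)_a=w(m)$. $\square$

**Remark 3.5** (The inverse map as a mode). Suppose all $w_a>0$, and let $Y_a$ be independent gamma variables with shapes $w_a$ and unit scale. In the coordinates $\xi_{ij}-\xi_i-\xi_j$, the function (3.4) is proportional to the density of $\big(\ln[Y_{ij}/(Y_iY_j)]\big)_{\{i,j\}\in E}$. If $\zeta$ is the mode of that density, the well-posed target corresponding to $w$ is
$$\rho_{ij}=\frac{w_{ij}}{w_iw_j}\,e^{-\zeta_{ij}}.$$

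## 4. The sign rule: classification of the graphs

The *reduced program* of a target is obtained by deleting its attractive edges. An isolated vertex counts as a path.

**Theorem 4.1** (Exact range of the sign rule).

(i) *Every well-posed target has $\rho_e\le1$ on all edges if and only if $G$ is bipartite.*

(ii) *Every target has the same value as its reduced program if and only if $G$ is bipartite.*

(iii) *Every target with all $\rho_e\le1$ is well posed if and only if each component of $G$ is a path or an odd cycle. The same is true with $\rho_e<1$ in place of $\rho_e\le1$.*

(iv) *The well-posed targets are exactly those without attractive edges if and only if $G$ is a disjoint union of paths.*

For a single edge, (ii) and (iv) recover the dichotomy of [1]. The proof uses two facts about covariance signs.

**Lemma 4.2.** *Let $\theta\ge0$ have finite partition function and finite means.*

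(i) *If $G$ is bipartite, then $\mathbb E_\theta[X_iX_j]\le\mathbb E_\theta[X_i]\,\mathbb E_\theta[X_j]$ for every $\{i,j\}\in E$.*

(ii) *Suppose all $\beta_l>0$, and a component of $(V,E\cap\operatorname{supp}\theta)$ is a path of length $k\ge1$ with endpoints $i,j$. Then $(-1)^k\operatorname{Cov}_\theta(X_i,X_j)>0$.*

*Proof.* (i) Change the signs of the coordinates in one color class. The density then satisfies $f(x\vee y)f(x\wedge y)\ge f(x)f(y)$ on a product of intervals. For such densities, bounded increasing functions are nonnegatively correlated; this is the FKG inequality in the form of [15]. Apply it to $X_i\wedge r$ and $-(X_j\wedge r)$, with $j$ in the reflected class, and let $r\to\infty$.

(ii) Label the path $0,\dots,k$. After the later variables are integrated out, the law of $X_l$ given $X_0,\dots,X_{l-1}$ is proportional to $e^{-t_lX_{l-1}y}\nu_l(dy)$. Here $t_l>0$, and $\nu_l$ has a positive, exponentially decaying density.

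Let $\varphi$ be bounded and strictly monotone. The derivative of $x\mapsto\mathbb E[\varphi(X_l)\mid X_{l-1}=x]$ is $-t_l\operatorname{Cov}(\varphi(X_l),X_l\mid X_{l-1}=x)$. By Chebyshev's covariance inequality, this conditional mean is strictly monotone in the direction opposite to $\varphi$. It is also bounded.

Start from $\mathbb E[X_k\mid X_{k-1}]=(\beta_k+t_kX_{k-1})^{-1}$ and iterate. It follows that $(-1)^k\mathbb E[X_k\mid X_0]$ is strictly increasing in $X_0$. One more application of Chebyshev's inequality proves the claim. $\square$

*Proof of Theorem 4.1.* **Parts (i) and (ii): bipartite graphs.** A well-posed target equals $\mathbb E_\theta[T]$, so Lemma 4.2 (i) gives $\rho_e\le1$. For an arbitrary target, take the multipliers of its reduced program and extend them by zero. On a deleted edge, Lemma 4.2 (i) gives $\mathbb E_\theta[X_iX_j]\le\mu_i\mu_j<C_{ij}$. Hence (3.1) holds for the full program, and the two values agree.

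**Parts (i) and (ii): non-bipartite graphs.** Choose an edge $e$ of an odd cycle. Let the support of $\theta$ consist of $V$ and the other edges of that cycle. By Lemma 4.2 (ii), the covariance on $e$ is positive. By continuity, it stays positive after a small perturbation that makes every $\theta_a$ positive.

The target $m=\mathbb E_\theta[T]$ is then well posed and has an attractive edge. By (3.6), its reduced value is the minimum of $\Psi_m$ over multipliers that vanish on the attractive edges. This minimum is attained, and it exceeds $H(m)$ by the uniqueness in Lemma 3.3.

**Part (iii): sufficiency.** All degrees are at most two, so admissibility gives $\beta_i>0$ and hence $\sigma_i=0$ for every vertex. Consider an edge $e=\{i,j\}$ with $t_e=0$. Either its endpoints lie in different components of $(V,E\cap\operatorname{supp}\theta)$ and are independent, or they are the endpoints of a component that is a path of even length. In both cases
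$$\mathbb E_\theta[X_iX_j]\ge\mu_i\mu_j\ge C_e.$$
Thus $\sigma_e=0$, and the target is well posed.

**Part (iii): necessity.** It suffices to find an ill-posed target with all $\rho_e\le1$ on an induced subgraph. Indeed, give the remaining vertices $\mu_i=\beta_i=1$ and the remaining edges $\rho_e=1$, $t_e=0$. Then (3.1) still holds, with nonzero slack. By continuity of $\sigma$, lowering all $C_e$ slightly gives an ill-posed target with all $\rho_e<1$.

Suppose first that a component is an even cycle. On it, take $\theta$ positive except at one edge $\{i,j\}$. Start from the target $\mathbb E_\theta[T]$ and raise $C_{ij}$ to $\mu_i\mu_j$. By Lemma 4.2, all $\rho_e\le1$ and $\sigma_{ij}>0$.

Otherwise some vertex, labeled $0$, has three neighbors $1,2,3$. Work on the subgraph induced by these four vertices, and let $A'$ be the set of its constraints not containing $0$. Fix $\beta_0=0$ and $t_{01}=t_{02}=t_{03}=1$, and minimize
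$$\sum_{a\in A'}\theta_a+\ln Z(\theta)$$
over the remaining nonnegative coordinates. By Lemma 3.2, this function is finite when $\beta_1,\beta_2,\beta_3>0$. The argument of Lemma 3.3 gives a minimizer with $\mathbb E_\theta[T_a]\le1$ for $a\in A'$, and with equality whenever $\theta_a>0$.

Let $B$ be its support. We check that $\mathbb E_\theta[T_a]$ is also finite for $a\ni0$, using $s=\mathbf 1+\mathbf 1_a$ in Lemma 3.2.

- The only $B$-free set containing $0$ is $\{0\}$, and there $s(I)=2<3\le s(N_B(I))$.
- Every other $B$-free set has $0\in N_B(I)$, and $|I|<|N_B(I)|$ because $Z(\theta)<\infty$. Hence $s(I)\le|I|+1<|N_B(I)|+1\le s(N_B(I))$.

Now put $m_a=1$ on $A'$ and $C_{0j}=\mathbb E_\theta[X_0X_j]$. Choose $\mu_0$ larger than $\mathbb E_\theta[X_0]$ and all $C_{0j}$. Then (3.1) holds, all $\rho_e\le1$, and $\sigma_0>0$.

**Part (iv)** follows from (i) and (iii). $\square$

## 5. Truncation and the exact entropic price

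Fix a target $m$, with multipliers $\theta=(\beta,t)$, support $B=\operatorname{supp}\theta$, slack $\sigma$, and density $f=f_\theta$. Let $\mathcal F_K$ consist of the members of $\mathcal F(m)$ supported in $Q_K=[0,K]^V$. By (3.5), the entropy deficit is
$$\mathcal E(K):=H(m)-\sup_{\mathcal F_K}h=\inf_{g\in\mathcal F_K}D(g\,\|\,f).$$

Call $m$ *strictly complementary* if $\theta_a+\sigma_a>0$ for every $a$. Such targets form an open set, by continuity. They are dense, because raising $m_a$ for all $a\notin B$ leaves $\theta$ unchanged.

Two linear programs govern the price. The first has one variable for each nonempty $S\subseteq V$:
$$\Lambda_1=\min\Big\{\sum_S\lambda_S\,\beta(S):\ \lambda\ge0,\ \ \sum_{S\supseteq e}\lambda_S=\sigma_e\ \ (e\in E)\Big\}.\tag{5.1}$$

For the second, let $\mathcal I$ be the family of nonempty sets $I\subseteq V\setminus B$ that contain no edge of $G$. Put $b_a=0$ for $a\in B$ and $b_a=1$ otherwise. Define
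$$\kappa(I)=\min\{-u(V)-1:\ u_i=1\ (i\in I),\ \ u(a)\le b_a\ (a\in A)\},\tag{5.2}$$
$$\Lambda_0=\min\Big\{\sum_{I\in\mathcal I}\lambda_I\,\kappa(I):\ \lambda\ge0,\ \ \sum_{I\ni i}\lambda_I=\sigma_i\ \ (i\in V\setminus B)\Big\}.\tag{5.3}$$

Programs (5.1) and (5.3) are feasible, using edges and singletons respectively. Program (5.2) is feasible, with $u=-1$ off $I$. For any $u$ feasible in (5.2), the integrand of (3.3) with $s=\mathbf 1$ is nonnegative, and it is at least $2$ for $r<1$ by admissibility. Hence $\kappa(I)\ge1$. Also $\kappa$ is nondecreasing under inclusion.

**Theorem 5.1** (The exact entropic price on a graph).

(a) **Positive linear multipliers.** *If all $\beta_i>0$, then $K\mathcal E(K)\to\Lambda_1$ as $K\to\infty$. The limit is positive exactly when $m$ is ill posed.*

(b) **An invisible mean.** *If some $\beta_i=0$ and $m$ is strictly complementary, then*
$$\frac{K}{\ln K}\,\mathcal E(K)\longrightarrow\Lambda_0>0.$$

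The lower bounds use the Donsker–Varadhan inequality [16]: for $g\in\mathcal F_K$ and bounded measurable $\varphi$ on $Q_K$,
$$D(g\,\|\,f)\ge\mathbb E_g[\varphi]-\ln\int_{Q_K}e^\varphi f.\tag{5.4}$$
The upper bounds use the following lemma.

**Lemma 5.2** (Exact moment matching). *Fix $N$. For each $K$, let $\nu_1,\dots,\nu_N$ be bounded nonnegative functions supported in $Q_K\setminus[0,1]^V$. Suppose the residual*
$$r=(1,m)-\int_{Q_K}(1,T)\Big(f+\sum_k\nu_k\Big)$$
*tends to zero. Then, for large $K$,*
$$\mathcal E(K)\le\int_{Q\setminus Q_K}f+O(|r|^2)+\sum_k\int\nu_k\ln\Big(1+\frac{N\nu_k}{f}\Big).\tag{5.5}$$

*Proof.* The Gram matrix of $1$ and the $T_a$ in $L^2([0,1]^V,f\,dx)$ is invertible. So there is $\psi$ supported in the unit cube with $\int(1,T)\psi f=r$ and $\|\psi\|_\infty=O(|r|)$. For large $K$,
$$g=(1+\psi)f\,\mathbf 1_{Q_K}+\sum_k\nu_k\in\mathcal F_K.$$
Write $D(g\,\|\,f)=\int f\,\chi(g/f)$, where $\chi(z)=z\ln z-z+1$. Outside $Q_K$ use $\chi(0)=1$. On the unit cube use $\chi(1+z)\le z^2$. Elsewhere use $\chi(1+z)\le z\ln(1+z)$, followed by convexity of $z\ln(1+z)$ on $[0,\infty)$. $\square$

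*Proof of Theorem 5.1.* The positivity statements follow from (5.1), (5.3), and $\kappa\ge1$. Throughout, $\varepsilon\in(0,1)$ is fixed while $K\to\infty$, and is sent to zero afterwards.

**Step 1: the upper bound in (a).** Let $\lambda$ be optimal in (5.1), and put $\nu_S=\lambda_SK^{-2}U_{S,K}$. All vertex slacks vanish and $f$ has exponential tails, so the constraints of (5.1) give $r=O(K^{-1})$.

If $\lambda_S>0$, then $S$ contains no edge of $B$, because such edges have zero slack. Hence $\theta\cdot T\le K\beta(S)+O(1)$ on the support of $\nu_S$. By (5.5),
$$\mathcal E(K)\le\sum_S\frac{\lambda_S}{K^2}\big(K\beta(S)+O(\ln K)\big)+O(K^{-2})=\frac{\Lambda_1}{K}+o(K^{-1}).$$

**Step 2: the lower bound in (a).** Linear programming duality gives $y\in\mathbb R^E$ with
$$\sum_ey_e\sigma_e=\Lambda_1,\qquad\sum_{e\subseteq S}y_e\le\beta(S)\quad(S\subseteq V).$$
The function $K^{-1}\sum_ey_eT_e(x)-\beta\cdot x$ is affine in each coordinate and nonpositive at the corners of $Q_K$. It is therefore nonpositive on $Q_K$.

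Put $\varphi=(1-\varepsilon)K^{-1}\sum_ey_eT_e$. By Taylor's theorem, on $Q_K$ we have
$$e^\varphi\le1+\varphi+\varphi^2e^{(1-\varepsilon)\beta\cdot x}.$$
The right side is positive on all of $Q$, and $f\le e^{-\beta\cdot x}/Z(\theta)$. Thus
$$\int_{Q_K}e^\varphi f\le1+\mathbb E_f[\varphi]+O(K^{-2}).$$
Inequality (5.4) now gives $\mathcal E(K)\ge(1-\varepsilon)\Lambda_1/K-O(K^{-2})$.

**Step 3: the upper bound in (b).** Let $\lambda$ be optimal in (5.3), and fix a small $\eta>0$. For $I\in\mathcal I$, take $u$ optimal in (5.2). Let $\nu_I$ be uniform, with total mass $(1-\varepsilon)\lambda_I/K$, on
$$[(1-\eta)K,K]^I\times\prod_{j\notin I}[0,\eta K^{u_j}]\subseteq Q_K.$$
This box has volume $\eta^nK^{-1-\kappa(I)}$. On it, $T_a\le1$ for $a\in B$, and $T_a\le\eta K$ unless $a$ is a vertex of $I$. In particular,
$$\nu_I/f=O(K^{\kappa(I)}).\tag{5.6}$$

For $a\notin B$, the moment still missing is
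$$\tau_a=m_a-\int_{Q_K}T_a\Big(f+\sum_I\nu_I\Big)=\begin{cases}\varepsilon\sigma_a+O(\eta)+o(1),&a\in V,\\ \sigma_a+O(\eta)+o(1),&a\in E.\end{cases}$$
Here $\sigma_a>0$ by strict complementarity. Choose $\eta$ so small that, for large $K$, each $\tau_a$ is within a factor two of its displayed leading term. By (2.3), there are positive numbers $q_a=\tau_a+O(K^{-1})$ such that adding the functions
$$\nu'_a=q_aK^{-|a|}U_{a,K}\qquad(a\notin B)$$
makes $r_a=0$ for all $a\notin B$.

The functions $\nu_I$ and $\nu'_a$ contribute $O(K^{-1})$ to the total mass and to each moment indexed by $B$. Since $f$ has finite means, $\int_{Q\setminus Q_K}f=o(K^{-1})$. For $a\in B$ we have $T_a\in L^2(f)$, because $Z(\theta/2)<\infty$. By the Cauchy–Schwarz inequality, $\int_{Q\setminus Q_K}T_af=o(K^{-1/2})$. Hence $|r|^2=o(K^{-1})$.

It remains to bound the last sum in (5.5).

- By (5.6), the $\nu_I$ contribute at most $(\Lambda_0\ln K+O(1))/K$.
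- For a vertex $a\notin B$, the energy $\theta\cdot T$ is bounded on the support of $\nu'_a$, so $\nu'_a/f=O(K^n)$. The contribution is at most $2\varepsilon\sigma_a(n\ln K+O(1))/K$.
- For an edge $a\notin B$, the mass of $\nu'_a$ is $O(K^{-2})$ and the logarithm is $O(K)$. The contribution is $O(K^{-1})$.

Therefore $\limsup K\mathcal E(K)/\ln K\le\Lambda_0+2n\varepsilon\sum_i\sigma_i$.

**Step 4: the lower bound in (b).** Duality for (5.3) gives $y\in\mathbb R^V$, vanishing on $V\cap B$, with
$$\sum_iy_i\sigma_i=\Lambda_0,\qquad y(I)\le\kappa(I)\quad(I\in\mathcal I).$$
Since $\kappa$ is positive and monotone, the positive part of $y$ is also dual feasible. So we may assume $y\ge0$. Put
$$z(x)=(1-\varepsilon)\frac{\ln K}{K}\,y\cdot x,\qquad\varphi=z-\frac1K\sum_{a\in A}T_a,$$
$$L=(\ln K)^2,\qquad I(x)=\{i:x_i>K/L\}.$$
We estimate $\int_{Q_K}e^\varphi f$ on three regions that cover $Q_K$.

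*Region I: $I(x)=\emptyset$.* Here $0\le z\le y(V)/\ln K$, so $e^\varphi\le1+(1+o(1))z$. The contribution is at most $1+(1+o(1))\mathbb E_f[z]$.

*Region II: $T_a>LK^{b_a}$ for some $a$.* Here $\theta\cdot T+K^{-1}\sum_aT_a\ge cL$ for a constant $c>0$. The contribution is $O(K^{n+y(V)}e^{-cL})=o(K^{-1})$.

*Region III: $T_a\le LK^{b_a}$ for all $a$, and $I(x)=I\ne\emptyset$.* For large $K$ we have $K/L>L$ and $(K/L)^2>LK$, which force $I\in\mathcal I$. Discard the null set on which a coordinate vanishes. Define $u_i=1$ on $I$, and $K^{u_j}=x_j/L^2$ off $I$.

This $u$ is feasible in (5.2). The constraints at vertices of $I$, and those disjoint from $I$, are immediate. For an edge $a=\{i,j\}$ with $i\in I$,
$$K^{u(a)}=Kx_j/L^2\le x_ix_j/L\le K^{b_a}.$$
Consequently
$$\prod_jx_j\le L^{2n}K^{u(V)}\le v:=L^{2n}K^{-1-\kappa(I)}.$$
For every $\delta\in(0,1)$, this part of the region therefore has volume at most
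$$\int_{Q_K}\Big(v\Big/\prod_jx_j\Big)^{1-\delta}dx=v^{1-\delta}(K^\delta/\delta)^n.$$
Since $\delta$ is arbitrary, the volume is at most $K^{-1-\kappa(I)+o(1)}$. On the same set,
$$e^\varphi f=O\big(K^{(1-\varepsilon)y(I)}\big)=O\big(K^{\kappa(I)-\varepsilon}\big),$$
because $\kappa(I)\ge1$. Summing over $I$, Region III contributes $o(K^{-1})$.

Inserting the three estimates in (5.4) gives
$$\mathcal E(K)\ge(1-\varepsilon)\frac{\ln K}{K}\sum_iy_i\big(\mu_i-\mathbb E_f[X_i]\big)-o\Big(\frac{\ln K}{K}\Big)=\big((1-\varepsilon)\Lambda_0-o(1)\big)\frac{\ln K}{K}.\qquad\square$$

**Corollary 5.3** (Purely attractive targets). *Suppose $\Delta_{ij}=C_{ij}-\mu_i\mu_j>0$ on every edge. Then $K\mathcal E(K)\to\Lambda_1$, computed with $\beta_i=1/\mu_i$ and $\sigma_e=\Delta_e$. With the convention $\max\emptyset=0$,*
$$\sum_{i\in V}\frac1{\mu_i}\max_{e\ni i}\Delta_e\ \le\ \Lambda_1\ \le\sum_{\{i,j\}\in E}\Delta_{ij}\Big(\frac1{\mu_i}+\frac1{\mu_j}\Big).$$
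*The upper bound is an equality if and only if no two edges meet. The lower bound is an equality if $G$ is a forest or if all $\Delta_e$ coincide.*

*Proof.* The multipliers $\beta_i=1/\mu_i$, $t=0$ satisfy (3.1), so Theorem 5.1 (a) applies. The objective of (5.1) equals $\sum_i\beta_i\sum_{S\ni i}\lambda_S$, which gives the lower bound. The choice $\lambda_e=\Delta_e$ gives the upper bound. The two bounds coincide if no two edges meet.

If two edges meet at $i$, let $S$ be their union. Starting from $\lambda_e=\Delta_e$, give $S$ a small weight $\delta$ and subtract $\delta$ from each edge inside $S$. This preserves feasibility and lowers the cost by at least $\delta\beta_i$.

If all $\Delta_e$ coincide, put that weight on the set of non-isolated vertices. If $G$ is a forest, proceed outward from a root in each component. Choose measurable sets $J_i\subset\mathbb R$ of measure $\max_{e\ni i}\Delta_e$ with $|J_i\cap J_j|=\Delta_{ij}$ on every edge. Let $\lambda_S$ be the measure of the set of points that lie in $J_i$ exactly for $i\in S$. Both choices attain the lower bound. $\square$

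## 6. Examples

**Example 6.1** (An attained attractive target). On the triangle, take
$$f\propto\exp(-x_1-x_2-x_3-x_1x_2-x_2x_3).$$
Given $X_2$, the variables $X_1$ and $X_3$ are independent exponentials with mean $(1+X_2)^{-1}$. Hence
$$\operatorname{Cov}(X_1,X_3)=\operatorname{Var}\big((1+X_2)^{-1}\big)>0.$$
The moment vector of $f$ is a well-posed target with an attractive edge.

**Example 6.2** (Two thresholds on a star). Let $G$ have center $0$ and $d\ge3$ leaves. Prescribe unit means and the same product moment $\rho$ on every edge.

For $\beta_0=0$ and all other multipliers equal to $1$, the center has density $(d-1)(1+x)^{-d}$. Thus
$$\mathbb E[X_0]=\frac1{d-2},\qquad\mathbb E[X_j]=\frac{d-1}{d},\qquad\mathbb E[X_0X_j]=\frac1d,\qquad h=d-\ln(d-1).$$
Multiply the leaves by $d/(d-1)$ and the center by $\rho(d-1)$. All constraints are then met except possibly the central mean, which equals $\rho/\rho_d$, where $\rho_d=(d-2)/(d-1)$. So this density solves (3.1) whenever $\rho\le\rho_d$.

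For $\rho_d<\rho<1$, uniqueness makes $\theta(m)$ symmetric in the leaves, and admissibility makes the leaf multipliers positive. If $t=0$, the density is a product of unit exponentials, and (3.1) forces $\rho\ge1$. If $t>0$ and $\beta_0=0$, the density is a rescaling of the one above, and (3.1) forces $\rho\le\rho_d$. Hence all multipliers are positive and $\sigma=0$.

For $\rho\ge1$, the product of unit exponentials solves (3.1). For $\rho<\rho_d$, program (5.2) gives $\kappa(\{0\})=d-2$. Table 1 collects the results.

**Table 1.** The star with $d\ge3$ leaves, unit means, and common product moment $\rho$.

| Target | Status | Value | Price of truncation |
|---|---|---|---|
| $\rho<\rho_d$ | Central mean invisible | $d+d\ln\frac d{d-1}+\ln\rho$ | $\sim(d-1)(\rho_d-\rho)\frac{\ln K}K$ |
| $\rho_d\le\rho\le1$ | Well posed | Given by (3.2) | $o(1/K)$ if $\rho>\rho_d$ |
| $\rho>1$ | All edges invisible | $d+1$ | $\sim(d+1)(\rho-1)\frac1K$ |

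## 7. Discussion, limitations, and open problems

The weight $w_a$ is the expected energy carried by constraint $a$. The equations defining $P$ say that the energies at each vertex sum to one. The faces removed from $P$ are those whose supports cannot keep the partition function and all constrained moments finite. On the boundary faces that remain, the vanishing coordinates mark the constraints that can be raised at no entropy cost.

Three questions are not settled here.

1. The price of truncation when a linear multiplier vanishes and strict complementarity fails. The threshold $\rho=\rho_d$ of Example 6.2 is such a target.
2. Closed-form inequalities for the well-posed region, beyond unions of paths and stars with a common ratio.
3. An analogue of Theorem 3.1 (b) with self-moment constraints, as in [1, Problem (1)]. Multipliers can then be negative, so the log-concavity argument of Lemma 3.4 does not apply.

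## 8. Conclusions

The signs of the prescribed covariances decide attainment by the two-dimensional rule only on disjoint unions of paths. On an arbitrary graph, the well-posed targets with given means are parametrized by fractional matchings with admissible support, and the value is a minimum over the same set. For strictly complementary ill-posed targets, truncation costs order $1/K$ when only product moments are invisible, and order $(\ln K)/K$ when a mean is invisible.
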